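# The Counting Bound Is Not Tight for Exact Active Learning of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of membership queries needed to label $n$ points in $\mathbb R^d$ according to an unknown linear classifier, when any vector may be queried. This is the point location problem for linear decision trees. We show that its information-theoretic lower bound cannot be attained in general, even with constant error. For Gaussian data we determine the optimal cost up to constant factors, for every $n\ge d$ and every error probability $\delta\le 1/2$. It is $\min\{n,\ d\ln(nL/d)\}$, where $L=\min\{d,\ln(d/\delta)\}$. Moreover, $(1-o(1))n$ queries are needed when $n=o(d\ln d)$ and no error is allowed, and when $n=o(d\ln\ln d)$ and the error is constant. The proof rests on a new variance inequality for cones with few facets. The zero error bound is also tight in the worst case over data sets.

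## 1 Introduction

Suppose a laboratory has $n$ candidate designs, each described by $d$ numbers, and an unknown linear rule decides which designs work. The laboratory can build and test any design, including ones that are not on its list. It could simply test all $n$ candidates. A more appealing plan is to run specially chosen tests that locate the decision boundary, and then infer most of the labels.

The usual benchmark for such a plan is the *counting bound*. The candidates can be labeled in about $(n/d)^d$ ways, so about $d\ln(n/d)$ tests are necessary. Algorithms have been approaching this bound since the 1980s. It is natural to expect that it is the true cost, since the learner is free to choose any query. A list of $Rd$ candidates could then be labeled with $O(d\ln R)$ tests.

We prove that this is false, and that it fails for typical data. For every constant $R\ge1$ and large $d$, labeling $Rd$ Gaussian points takes $(1-o(1))Rd$ tests, even if the learner may fail half of the time. Synthesized queries give asymptotically no savings. Savings begin at $n\approx d\ln\ln d$ for constant error and at $n\approx d\ln d$ for zero error. We determine the whole trade-off between the size of the data set, the dimension and the error probability.

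The obstacle is geometric. What the learner knows after $T$ queries is a cone with at most $T$ facets. We show that a large cone of this kind has soft boundaries in every direction that is far from a sparse combination of its facet normals. Each of the corresponding labels therefore has some chance of being wrong, and these chances accumulate.

## 2 Background

### 2.1 Exact Active Learning

In exact active learning, a learner must identify a target in a finite class $H$ by asking questions. Hanneke [15] analyzed a greedy strategy for this problem. Guillory and Bilmes [14] extended the analysis to interactive submodular set cover, where the learner must raise a target-dependent submodular function to a threshold $\alpha$.

Their analysis uses the General Cover Cost $GCC$, the cost of finishing when the worst case responses are known in advance. They show that the optimal cost lies between $GCC$ and $GCC\,(1+\ln(\alpha|H|))$. With unit costs and a bounded number of responses, identification also costs $\Omega(\ln|H|)$. These are the two standard lower bounds: certificate size and counting.

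### 2.2 Tools

We write $\gamma_a$ for the Gaussian measure $N(a,I_d)$ and put $\gamma=\gamma_0$. A *Gaussian data set* consists of $n\ge d$ independent samples from $\gamma$. We use the following known results.

**Proposition 1** (Warren [25]; this form is [19, Theorem 6.2.1]). *If $N\ge v\ge2$, then $N$ real polynomials of degree at most $D$ in $v$ variables have at most $(50DN/v)^v$ sign patterns in $\{-,0,+\}^N$.*

**Proposition 2** ([4, 18]). *Let $w$ have law $\gamma_a$ conditioned on a nonempty open convex set, and let $u\ne0$. Then $\langle u,w\rangle$ has a log-concave density and variance at most $\|u\|^2$. Its density is at most the reciprocal of its standard deviation. It lies on each side of its mean with probability at least $1/e$.*

**Proposition 3** ([7]). *Except with probability $e^{-n/2}+ne^{-d/2}$, a Gaussian data set $X$ satisfies $\|x\|\le2\sqrt d$ for all $x\in X$, and $\sum_{x\in X}\langle x,v\rangle^2\le9n\|v\|^2$ for all $v$.*

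**Proposition 4** (relative deviation bound [24]). *Fix a family of sets of VC dimension $O(d)$, each of probability at most $d/n$. Except with probability $e^{-d}$, every set in the family contains $O(d\ln(en/d))$ of $n$ independent samples.*

## 3 Problem Statement

> **Exact Active Learning of a Linear Classifier**
>
> **Given:** A data set $X$ of $n$ vectors in $\mathbb R^d$, labeled by an unknown $w\in\mathbb R^d$
>
> **Repeat:** Choose any $q\in\mathbb R^d$ and receive $\operatorname{sign}\langle q,w\rangle\in\{-,0,+\}$
>
> **Output:** $\operatorname{sign}\langle x,w\rangle$ for every $x\in X$
>
> **Objective:** Minimize the number of queries

Strategies may be randomized, and computation is free. A strategy errs if any label it outputs is wrong. For $0\le\delta\le1/2$, consider the strategies that err with probability at most $\delta$ on every $w$. Let $OPT_\delta(X)$ be the least worst case expected cost among them. Throughout the main text,
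$$R=n/d,\qquad L=\min\{d,\ \ln(d/\delta)\},$$
with $L=d$ when $\delta=0$.

### 3.1 Connection to Interactive Submodular Set Cover

Let $H$ be the set of labelings of $X$. If queries are restricted to $X$, our problem is the special case of [14] in which $H$ is the effective class of linear classifiers.

With unrestricted queries, both standard lower bounds are small. Proposition 1 gives $\ln|H|=O(d\ln(eR))$. A learner who already knows $w$ can certify all labels with $d$ queries, by enclosing $w$ in a small simplicial cone within its face of the arrangement. Our results show that the optimal cost can exceed the sum of these two quantities by an unbounded factor.

### 3.2 Connection to Point Location

Viewing each $x$ as a hyperplane, the task is to locate $w$ in an arrangement using a linear decision tree. The counting bound goes back to Dobkin and Lipton [8]. Its refinements through faces and topological invariants [2] are also $O(d\ln(eR))$.

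Meyer auf der Heide [21] and Meiser [20] gave the first trees of depth polynomial in $d$. Ezra and Sharir [10] obtained $\tilde O(d^2\log n)$. Kane, Lovett and Moran [17] came within logarithmic factors of the counting bound for small integer coefficients. For general data, Hopkins, Kane, Lovett and Mahajan [16] obtained $O(d\log^2d\,\log(n/\delta))$ with error $\delta$, and expected depth $O(d\log^2d\,\log n)+d^{1+o(1)}$ with zero error.

The counting bound is usually quoted as $d\log n$, which is correct for $n\ge d^{1+\Omega(1)}$. Our improvement concerns the remaining range $n=d^{1+o(1)}$. To our knowledge it is the first lower bound for unrestricted linear queries that exceeds the counting bound for an arrangement by an unbounded factor. Grigoriev [13] showed that polynomial queries of unrestricted degree attain $O(\log|H|)$. Linear queries are therefore asymptotically weaker than polynomial ones, even for this linear problem.

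### 3.3 Connection to Convex Geometry

Rademacher and Vempala [23] derived query lower bounds from the fact that mass in a polytope with few facets must be dispersed. Our variance inequality follows the same principle, but it concerns individual linear functions and identifies the exceptional directions.

We also show that random vectors are not close to sparse combinations of fewer vectors. This is related to Gluskin's random polytopes [12] and to sparse factorizations in matrix rigidity [9]. We prove it with the sign pattern counting method of Alon, Frankl and Rödl [1].

## 4 Example

Let $w$ be Gaussian, and suppose $d$ queries have shown that all of its coordinates are positive. Consider three data points.

- For $x=e_1+e_2$, the mean of $\langle x,w\rangle$ is a constant number of standard deviations from zero. The label is nevertheless certain, because $x$ is a sparse positive combination of queries.
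- For $x=(1,\dots,1)$ the label is also certain. Here the mean is $\Theta(\sqrt d)$ standard deviations from zero.
- Let $x$ have entries $\pm1$ summing to $a\sqrt d$, for a large constant $a$. By the central limit theorem, its label is negative with probability $e^{-\Theta(a^2)}$.

This suggests a heuristic. After $T$ queries, a typical data point should behave like the third one, with $a=e^{O(T/d)}$. Making $ne^{-a^2}$ smaller than $\delta$ then takes about $d\ln\ln(n/\delta)$ queries. Reaching $a\approx\sqrt d$, where certainty is possible, takes about $d\ln d$. The next two sections prove that these are the correct rates.

## 5 Estimate then Check Guarantee

We begin with a simple strategy that estimates $w$ and asks for the doubtful labels. Put
$$\tau=\frac{\sqrt d}{2n},\qquad \lambda=\min\{d,\ln(2n/\delta)\},\qquad \alpha=\tau\sqrt{d/\lambda}.$$

> **Algorithm 1: Estimate then Check**
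>
> 1. Query each coordinate of $w$. If $w=0$, output all zero labels. Otherwise $\|w\|_1$ is now a known linear form, so we may scale $w$ to have $\|w\|_1=\sqrt d$ and compare coordinates with constants.
> 2. For each $i$, take a grid of spacing $\alpha/\sqrt d$ with an independent uniform offset. Find the cell containing $w_i$ by doubling and bisection, starting from zero. Let $\hat w_i$ be its midpoint.
> 3. Query every $x\in X$ with $|\langle x,\hat w\rangle|\le\tau\|x\|$. Label the other points according to $\hat w$.

**Theorem 1.** *Let $n\ge d\ge3$. Algorithm 1 errs with probability at most $\delta$. With probability at least $1-e^{-d}$, a Gaussian data set is such that the algorithm always uses $O(d\ln(RL))$ queries.*

*Proof.* The errors $\hat w_i-w_i$ are independent and uniform on $[-\alpha/(2\sqrt d),\alpha/(2\sqrt d)]$. A wrong label requires $|\langle x,\hat w-w\rangle|>\tau\|x\|$. If $\lambda=d$, this is impossible because $\|\hat w-w\|\le\tau/2$. Otherwise Hoeffding's inequality bounds the total probability by $2ne^{-2\lambda}\le\delta$.

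By concavity, step 2 costs
$$\sum_iO\big(\ln(2+\sqrt d\,|w_i|/\alpha)\big)=O\big(d\ln(2+1/\alpha)\big).$$
This is $O(d\ln(RL))$, since $1/\alpha=2R\sqrt\lambda$ and $\lambda\le L+\ln(2R)$.

We have $\|w\|\ge1$, so $\|\hat w\|\ge1/2$. For each point queried in step 3, the direction $x/\|x\|$ therefore lies in the slab $|\langle\cdot,v\rangle|\le\sqrt d/n$, where $v=\hat w/\|\hat w\|$. Such a slab has measure at most $d/n$ on the sphere. Proposition 4 bounds the cost of step 3 by $O(d\ln(eR))$. ∎

## 6 Negative Results

We now show that no strategy beats the better of Algorithm 1 and querying every point, beyond a constant factor.

### 6.1 Variance in a Cone with Few Facets

The cone *defined by* nonzero vectors $q_1,\dots,q_T$ is
$$K=\{w:\langle q_j,w\rangle>0\text{ for all }j\}.$$
Let $D_k(x)$ be the least distance from $x$ to a subspace spanned by at most $k$ of the $q_j$.

We would like to bound variances in $K$ from below by the Cramér–Rao inequality. This fails directly because a hard boundary has infinite Fisher information. We therefore reveal a random set of nearly tight constraints. Conditioning on *not* being revealed makes each remaining boundary smooth.

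**Lemma 1.** *Let $K$ be defined by at most $n$ vectors, and suppose $\gamma_a(K)\ge e^{-h}$. Let $\nu$ be $\gamma_a$ conditioned on $K$. For every $x\in\mathbb R^d$ and every integer $1\le k\le n$,*
$$\operatorname{Var}_\nu\langle x,w\rangle\ \ge\ \frac{k^2e^{-2h/k}}{1000\,n^2}\,D_{3k}(x)^2 .$$

*Proof.* Scale each $q_j$ so that $s_j=\langle q_j,w\rangle$ has variance 1 under $\nu$. By Proposition 2, the density of $s_j$ is at most 1.

**Removing thin directions.** Put $r=e^{1+h/k}$. Select vectors $q_j$ one at a time, each at distance more than $r$ from the span of those already selected. Let $S_0$ be the set of selected indices when no further choice is possible.

We claim $|S_0|<k$. Otherwise the first $k$ selected variables $s_j$ have joint density at most $(2\pi)^{-k/2}r^{-k}$ under $\gamma_a$. Their density under $\nu$ is at most $e^h$ times this. Their differential entropy under $\nu$ is then at least
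$$\tfrac k2\ln(2\pi)+k\ln r-h=\tfrac k2\ln(2\pi)+k.$$
But $k$ variables of variance 1 have entropy at most $\frac k2\ln(2\pi e)$, a contradiction.

**Smoothing the boundary.** Put $\sigma=k/(6n)$. Define $F(s)=(1-e^{-s/\sigma})^2$ for $s>0$, and $F(s)=0$ otherwise. On $s>0$ let $\psi=-(\ln F)''$. Then $F\psi=2\sigma^{-2}e^{-s/\sigma}$, so
$$\int_0^\infty(1-F)=\frac{3\sigma}2,\qquad\int_0^\infty F\psi=\frac2\sigma. \tag{1}$$

Given $w$, form $S\supseteq S_0$ by including each other index $j$ independently with probability $1-F(s_j)$. Let $Z=(S,(s_j)_{j\in S})$. For $j\notin S$ put $b_j=\mathbb E[\psi(s_j)\mid Z]\ge0$. By (1) and the density bound,
$$\mathbb E|S\setminus S_0|\le\frac k4,\qquad \mathbb E\sum_{j\notin S}b_j\le\sum_j\mathbb E[F(s_j)\psi(s_j)]\le\frac{12n^2}k.$$
Markov's inequality shows that, with probability at least $1/2$,
$$|S|\le2k\quad\text{and}\quad\sum_{j\notin S}b_j\le48n^2/k. \tag{2}$$

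**Bounding the conditional variance.** Fix $Z$ satisfying (2). Let $E$ be the orthogonal complement of $\{q_j:j\in S\}$. Let $u_j$ and $x'$ be the projections of $q_j$ and $x$ onto $E$. Since $S\supseteq S_0$, we have $\|u_j\|\le r$.

Conditionally on $Z$, the vector $w$ lies in a translate of $E$ and has density
$$e^{-V(w)}\ \propto\ e^{-\|w-a\|^2/2}\prod_{j\notin S}F(s_j).$$
This density and its gradient vanish on the boundary of its support. Take derivatives along $E$ and expectations conditional on $Z$. Integration by parts gives
$$J:=\mathbb E[\nabla V\,\nabla V^{\mathsf T}]=\mathbb E[\nabla^2V]=I+\sum_{j\notin S}b_ju_ju_j^{\mathsf T}.$$
It also gives, for $v\in E$,
$$\mathbb E\big[\langle x',w-\mathbb Ew\rangle\,\langle v,\nabla V\rangle\big]=\langle x',v\rangle.$$
Choose $v=J^{-1}x'$. The Cauchy–Schwarz inequality yields
$$\operatorname{Var}(\langle x,w\rangle\mid Z)\ \ge\ A:=\langle x',v\rangle=\|v\|^2+\sum_{j\notin S}b_j\langle u_j,v\rangle^2 .$$

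**Finding a sparse approximation.** We have $x'=v+\sum_{j\notin S}\alpha_ju_j$ with $\alpha_j=b_j\langle u_j,v\rangle$. By (2) and Cauchy–Schwarz,
$$\|\alpha\|_1\le\sqrt{48n^2A/k}.$$
Following Maurey [22], draw $k$ independent indices with probabilities $|\alpha_j|/\|\alpha\|_1$, and average the vectors $\|\alpha\|_1\operatorname{sign}(\alpha_j)u_j$. The average has mean $\sum\alpha_ju_j$ and expected squared error at most $r^2\|\alpha\|_1^2/k$. Some choice of $k$ indices does at least this well. Using those indices together with $S$,
$$D_{3k}(x)\le\|v\|+\frac{r\|\alpha\|_1}{\sqrt k}\le\frac{8rn}k\sqrt A .$$

The variance is at least the expected conditional variance. It is therefore at least $k^2D_{3k}(x)^2/(128r^2n^2)$. Since $128e^2<1000$, the lemma follows. ∎

### 6.2 Gaussian Points Are Not Sparse Combinations

The learner sees $X$ before choosing its queries. We therefore need a statement that holds for all sets of queries at once. Fix $0<\epsilon\le1/2$ and put
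$$k=\lfloor\epsilon d/24\rfloor,\qquad \eta=e^{-82R/\epsilon}.$$

**Lemma 2.** *Let $n\ge d\ge2$. Except with probability $e^{-nd}$, a Gaussian data set has the following property. For every list of at most $(1-\epsilon/2)n$ vectors $q_j$, at least $\epsilon n/8$ data points satisfy $D_{3k}(x)\ge\eta\sqrt d$.*

*Proof.* Regard $X$ as a matrix with $N=nd$ entries. Let $m=\lceil e^{80R/\epsilon}\rceil$. Divide the real line into $m$ intervals of equal Gaussian probability, which we call bins. Every bin has length greater than $1/m$, and $1/m\ge\eta\sqrt{8/\epsilon}$.

Suppose the property fails, and put $T=\lfloor(1-\epsilon/2)n\rfloor$. There are then a $T\times d$ matrix $Q$ and an $n\times T$ matrix $A$ with two properties. Each row of $A$ has at most $3k$ nonzero entries, and all but $\epsilon n/8$ rows of $X-AQ$ have norm less than $\eta\sqrt d$.

In each of these rows, at most $\epsilon d/8$ entries exceed $\eta\sqrt{8/\epsilon}$ in absolute value. Thus at least $(1-\epsilon/4)N$ entries of $X$ lie in the same bin as the corresponding entry of $AQ$, or in an adjacent bin. For a fixed assignment of bins to the entries of $AQ$, this has probability at most
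$$2^N(3/m)^{(1-\epsilon/4)N}.$$

We now count the possible assignments. There are at most $2^{n^2}=2^{RN}$ supports for $A$. Given the support, the entries of $AQ$ are quadratic polynomials in at most
$$Td+3kn\le v:=\lfloor(1-3\epsilon/8)N\rfloor$$
variables. The bins are determined by the signs of fewer than $Nm$ such polynomials. Since $v\ge N/2$, Proposition 1 allows at most $(200m)^v$ assignments.

The total probability is at most $(1200\cdot2^R\,m^{-\epsilon/8})^N\le e^{-N}$. ∎

### 6.3 Every Large Cone Leaves a Label in Doubt

Call $X$ *typical* if the conclusions of Proposition 3 and Lemma 2 hold. Lemma 1 applies to shifted Gaussians, which lets us turn its variance bound into a tail bound.

**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $X$ be typical and suppose $e^{CR/\epsilon}\le d$. Let $K$ be defined by at most $(1-\epsilon/2)n$ vectors, with $\gamma(K)\ge e^{-3n}$. Then for some $x\in X$, each of the labels $+$ and $-$ has probability at least*
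$$p=\exp(-e^{CR/\epsilon})$$
*under $\gamma$ conditioned on $K$.*

*Proof.* Let $\nu$ be the conditioned measure and $\bar w$ its mean. By Jensen's inequality,
$$e^{\|\bar w\|^2}\le\mathbb E_\nu e^{\langle\bar w,w\rangle}\le e^{3n+\|\bar w\|^2/2}.$$
Hence $\|\bar w\|^2\le6n$ and $\sum_x\langle x,\bar w\rangle^2\le54n^2$. One of the points supplied by Lemma 2 therefore has $\langle x,\bar w\rangle^2\le432n/\epsilon$. For this point put $u=x/(2\sqrt d)$. Then
$$\|u\|\le1,\qquad D_{3k}(u)\ge\eta/2,\qquad|\langle u,\bar w\rangle|\le\mu:=11\sqrt{R/\epsilon}.$$

Let $Y=\langle u,w\rangle$ and $\Lambda(t)=\ln\mathbb E_\nu e^{tY}$. The tilted measure $d\nu_t=e^{tY-\Lambda(t)}d\nu$ is $\gamma_{tu}$ conditioned on $K$. For $|t|\le\sqrt n$, Jensen's inequality gives
$$\gamma_{tu}(K)\ge\gamma(K)\,e^{t\langle u,\bar w\rangle-t^2/2}\ge e^{-6n}.$$

For $C\ge48$ the hypothesis implies $k\ge\epsilon d/48\ge1$. Lemma 1 now shows that, for $|t|\le\sqrt n$,
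$$\Lambda''(t)=\operatorname{Var}_{\nu_t}Y\ \ge\ \beta:=\frac{k^2e^{-12n/k}\eta^2}{4000\,n^2}\ \ge\ e^{-O(R/\epsilon)}.$$
For large enough $C$ we have $\mu/\beta\le\sqrt n$. Since $|\Lambda'(0)|\le\mu$, there is a $t$ with $|t|\le\mu/\beta$ and $\Lambda'(t)=0$.

Under this $\nu_t$, the variable $Y$ has mean zero. By Proposition 2 and Chebyshev's inequality, each of the intervals $(0,2)$ and $(-2,0)$ has probability at least $1/e-1/4>1/10$.

Convexity gives $\Lambda(t)\ge-|t|\mu$. On both intervals, therefore,
$$\frac{d\nu}{d\nu_t}=e^{\Lambda(t)-tY}\ge e^{-\mu(\mu+2)/\beta}.$$
Each label has $\nu$-probability at least $\frac1{10}e^{-\mu(\mu+2)/\beta}$. This is at least $p$ for large enough $C$. ∎

### 6.4 The Lower Bound

One doubtful label is enough to defeat a zero error strategy. For constant error we apply Lemma 3 repeatedly, each time giving the learner one more correct label for free.

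**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1/2$ and $0\le\delta\le1/2$, and suppose*
$$d\le n\le c\,\epsilon\,d\ln L.$$
*With probability at least $1-e^{-d/4}$, a Gaussian data set is such that every strategy with error probability at most $\delta$ on a Gaussian target $w$ asks more than $(1-\epsilon)n$ queries with probability at least $1-\delta-d^{-1/3}$.*

*Proof.* Choose $c\le1/(2C)$ sufficiently small. The hypothesis forces $d$ and $L$ to be large. It also gives $n\le d\ln d$, $\ 1/\epsilon\le c\ln d$, and
$$e^{CR/\epsilon}\le\sqrt L\le L/2.$$
So $X$ is typical with the stated probability, Lemma 3 applies, and $p\ge\sqrt{\delta/d}$. Put $\kappa=p\epsilon n/2$.

Fix the coins of the strategy and discard any zero queries. Almost surely no response is zero. Thus there are at most $2^n$ relevant leaves of depth at most $(1-\epsilon)n$. Those of measure less than $e^{-2n}$ have total measure at most $e^{-n}$.

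Let $K$ be the cone of any other such leaf. Let $K^*\subseteq K$ be the set on which its output is correct, and put $\theta=\gamma(K^*)/\gamma(K)$. We claim that $\theta\le e^{-\kappa}$.

This is immediate if $\theta<e^{-n}$. Otherwise $\gamma(K^*)\ge e^{-3n}$, and the output contains no zero label. Set $K_0=K$. For $i=0,\dots,\lfloor\epsilon n/2\rfloor$, apply Lemma 3 to $K_i$ to get a point $x$. Form $K_{i+1}$ by adding the constraint that $x$ has the label output at this leaf.

Each application is valid, since $K_i$ contains $K^*$ and is defined by at most $(1-\epsilon/2)n$ vectors. Each multiplies the measure by at most $1-p$. Therefore $\theta\le(1-p)^{\epsilon n/2}\le e^{-\kappa}$, as claimed.

It follows that $\theta\le(1-\theta)/\kappa$. Sum over the leaves and average over the coins. The probability of stopping within $(1-\epsilon)n$ queries is at most
$$e^{-n}+\delta+\frac\delta\kappa\ \le\ \delta+e^{-n}+\frac2{\epsilon\sqrt d}\ \le\ \delta+d^{-1/3}.\qquad∎$$

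Together with Theorem 1, this determines the optimal cost.

**Corollary 1.** *Let $d$ exceed an absolute constant, let $n\ge d$, and let $0\le\delta\le1/2$. With probability at least $1-2e^{-d/4}$, a Gaussian data set satisfies*
$$OPT_\delta(X)=\Theta\Big(\min\Big\{n,\ \ d\ln\frac nd+d\ln\min\big\{d,\ \ln\tfrac d\delta\big\}\Big\}\Big).$$

*Proof.* For the upper bound, use Algorithm 1 or query every point.

For the lower bound, apply Theorem 2 with $\epsilon=1/2$ to the first $\min\{n,\lfloor(c/2)d\ln L\rfloor\}$ points. This gives $\Omega(\min\{n,d\ln L\})$.

Points in general position have at least $R^{d-1}$ labelings [6]. A strategy of expected cost $Q$ is correct within $4Q$ queries with probability at least $1/4$. Averaging over one target for each labeling gives $3^{4Q}\ge R^{d-1}/4$. The two lower bounds together prove the claim. ∎

For example, at $n=d\ln d$ the counting bound and the constant error cost are both $\Theta(d\ln\ln d)$, while the zero error cost is $\Theta(d\ln d)$. At $n=d\ln\ln d$, even the constant error cost is $\Theta(n)$, while the counting bound is $\Theta(d\ln\ln\ln d)$.

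The zero error lower bound cannot be improved by choosing other data. To show this, Appendix A gives a deterministic strategy with $O(d\ln n)$ queries for any $X$.

**Corollary 2.** *For $n\ge d$ and $d$ exceeding an absolute constant,*
$$\max_{|X|=n}OPT_0(X)=\Theta(\min\{n,\ d\ln n\}).$$
*The same holds for deterministic strategies.*

## 7 Future Work

For constant error, we have determined the cost for Gaussian data but not the worst case over all data sets. The open range is $d\ln\ln d\ll n\le d^{1+o(1)}$. We conjecture that Gaussian data is asymptotically hardest there too.

Our hard instances are random, and an explicit family would be interesting. Algorithm 1 runs in polynomial time, but we do not know an efficient implementation of the strategy in Appendix A.

## Appendix A: Arbitrary Data Sets

This appendix supplies the upper bound in Corollary 2. Nothing else depends on it, and its notation is separate from that of the main text.

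**Theorem 3.** *Every set of $n\ge2$ vectors in $\mathbb R^d$ can be labeled by a deterministic strategy with $O(d\ln n)$ queries.*

The proof combines sampling and inference, as in [5, 17], with Fredman's idea [11] of charging failed predictions to a shrinking version space.

Discard zero vectors and pass to the span of $X$. We may then assume that $X$ spans $\mathbb R^d$ and $d\ge2$. Let $\Omega$ be the set of targets with no zero label.

It suffices to handle targets in $\Omega$. For any other target, fix $u\in\Omega$ and simulate the strategy on $w+\xi u$ and $w-\xi u$ for infinitesimal $\xi>0$. The responses are determined by those for $w$. A label is zero exactly when the two runs disagree on it.

### A.1 Good Bases

We process a sequence $x_1,\dots,x_m$ of points of $X$, with repetitions. It is divided into consecutive blocks $I_0,\dots,I_J$, where $|I_j|=2^jd$ and $J=\lceil2\log_2n\rceil$. Block $I_0$ is a basis. Write $y_i=\langle x_i,w\rangle$.

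For a basis $B\subseteq[m]$ and $x=\sum_{b\in B}a_bx_b$, define
$$\|x\|_B=\sum_b|a_by_b|.$$
Call $B\subseteq T$ *good for $T$* at $w$ if $\|x_i\|_B\le2d|y_i|$ for all $i\in T$. In that case
$$\|x\|_B\le2d\|x\|_C\quad\text{for every basis }C\subseteq T. \tag{3}$$

A *best* basis of $T$ maximizes $|\det(x_b/y_b)_{b\in B}|$. By Cramer's rule, for $i\in T$ each term of $\|x_i\|_B$ is then at most $|y_i|$.

**Lemma 4.** *Given at most $m$ spanning sets $T\subseteq[m]$, we can partition $\Omega$ into $n^{O(d)}$ classes with the following property. On each class the labels are constant, and each $T$ has a basis that is good throughout the class.*

*Proof.* Let $\Pi(w)$ be the orthogonal projection onto the column space of the matrix with rows $x_i/y_i$, $i\in T$. Its entries lie in $[-1,1]$. They are rational functions of $w$ of degree at most $2md$, with positive denominators.

Partition $\Omega$ by the labels and by the comparisons of all these entries with the multiples of $g=1/(2(d+1)m)$ in $[-1,1]$. Proposition 1 gives $n^{O(d)}$ classes.

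Let $w,w'$ be in one class and let $C$ be best at $w$. For $v'$ in the range of $\Pi(w')$, put $v=\Pi(w)v'$. Then
$$\|v-v'\|_\infty\le mg\|v'\|_\infty\quad\text{and}\quad\|v\|_\infty\le d\max_{c\in C}|v_c|.$$
These imply $\|v'\|_\infty\le2d\max_{c\in C}|v'_c|$. The values $v'_c$ can be arbitrary signs, so $C$ is good at $w'$. ∎

At stage $j$, give each $s\in I_i$ with $i>j$ the weight $4^{j-i}$. Call $s$ *hard* at this stage if $\|x_s\|_B>4d^3|y_s|$ for some $B$ that is good for $I_0\cup\dots\cup I_j$. Let $h_j(w)$ be the total weight of the hard indices.

**Lemma 5.** *Some sequence contains every point of $X$ and satisfies $\sum_{j\ge1}h_j(w)=O(d\ln n)$ for all $w\in\Omega$.*

*Proof.* Fill $I_1,\dots,I_J$ with independent uniform points of $X$. All points appear with probability greater than $1/2$.

Fix $r\ge1$, and consider the indices $1\le j\le J-r$ in one residue class modulo $r+1$. The corresponding blocks $I_j$ and $I_{j+r}$ are all distinct. Using a device from [3], split each $I_j$ into $2d$ equal parts. Let $T_j$ consist of $I_0$ and $d$ of these parts. There are at most $4^{dJ}=n^{O(d)}$ choices.

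Fix a choice and condition on the points in the sets $T_j$. Lemma 4 supplies good bases $C_j$ on each class. Put
$$V_j=\{x\in X:\|x\|_{C_j}>2d^2|\langle x,w\rangle|\}.$$
Within a class these conditions are linear in $w$. So the tuple $(V_j)$ takes $n^{O(d)}$ values in total.

Fix a tuple. Let $\mathcal E$ be the event that, for every $j$, no point indexed by $I_j\setminus T_j$ lies in $V_j$. Let $Z$ count the pairs $(j,s)$ with $s\in I_{j+r}$ and $x_s\in V_j$. With $p_j=|V_j|/n$ and $a_j=|I_j|/2$,
$$\mathbb E\big[1_{\mathcal E}(1+2^{-r-1})^Z\big]=\prod_j(1-p_j)^{a_j}(1+2^{-r-1}p_j)^{2^{r+1}a_j}\le1.$$
By Markov's inequality and a union bound, with probability at least $1/2$ the event $\mathcal E$ implies $Z=O(2^rd\ln n)$ for every $r$, residue, choice and tuple.

Given $w$, choose each $T_j$ to contain a best basis of $I_0\cup I_j$. By (3), the event $\mathcal E$ holds, and every index hard at stage $j$ has its point in $V_j$. Hence
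$$\sum_jh_j(w)\le\sum_r4^{-r}(r+1)\,O(2^rd\ln n)=O(d\ln n).\qquad∎$$

### A.2 A Finite Hypothesis Class

Fix this sequence, and put
$$\epsilon=(10m)^{-6},\qquad\eta=(10m)^{-10m},\qquad\beta=\eta^2.$$
The *terms* of a relation $x_s=\sum_{b\in B}a_bx_b$ are $|y_s|$ and the numbers $|a_by_b|$. Dividing them by $\|x_s\|_B$ gives the *shares* $\pi_s$ and $\pi_b$. Write $\pi_A$ for the total share of a set $A$.

**Lemma 6.** *There is a partition of $\Omega$ into $n^{O(d)}$ classes such that, for each class and all $d\le t<s\le m$, some set $\Gamma$ satisfies the following.*

*(a) For $i,j\in\Gamma$, the value $\ln|y_i/y_j|$ varies by at most $\epsilon$ on the class.*

*(b) At each point of the class, for each $B$ good for $[t]$ there, the indices outside $\Gamma$ have total share at most $\beta$ in the relation for $x_s$.*

*Proof.* Apply Lemma 4 to all prefixes $[t]$. On a class, let $C$ be the resulting basis for $[t]$. Let $\beta_0$ be the largest integer power of $e^{\epsilon/m}$ not exceeding $\beta/(10d^3)$.

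For every $t$ and every $i\notin C$, consider the relation expressing $x_i$ in $C$. Compare the ratio of each pair of its nonzero terms with all powers of $e^{\epsilon/m}$ in $[\beta_0,1/\beta_0]$. These are $n^{O(1)}$ linear comparisons. Refining by them leaves $n^{O(d)}$ classes.

Call a term *large* if it is at least $\beta_0$ times every term of its relation. This property is constant on a class. Using the relations for $i\in([t]\setminus C)\cup\{s\}$, join two indices if they have large terms in a common relation. Let $\Gamma$ be the component containing the large terms for $x_s$. The logarithmic ratio along an edge varies by at most $\epsilon/m$, which gives (a).

For (b), let $P$ be the linear map that fixes $x_c$ for $c\in C\cap\Gamma$ and sends the other vectors of $C$ to zero. For $i\in[t]\setminus C$, the term $|y_i|$ is large in its own relation. Consequently, for all $i\le t$,
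$$\|Px_i-1_\Gamma(i)x_i\|_C\le2d^2\beta_0|y_i|.$$
Also, by (3),
$$\|x_s-Px_s\|_C\le d\beta_0\|x_s\|_C\le2d^2\beta_0\|x_s\|_B.$$
Now write
$$\sum_{b\in B\setminus\Gamma}a_bx_b=(x_s-Px_s)+\sum_{b\in B}a_b\big(Px_b-1_\Gamma(b)x_b\big).$$
By (3), the $B$-norm of this vector is at most $8d^3\beta_0\|x_s\|_B$. If $s\notin\Gamma$, then $|y_s|\le\beta_0\|x_s\|_C\le2d\beta_0\|x_s\|_B$. Adding these bounds gives (b). ∎

Suppose $B$ is good at two points $w,w'$ of one class. By the lemma, the share of an index in $\Gamma$ changes by a factor of at most $e^{2\epsilon}$ between them. Hence, for every $A$,
$$\pi_A(w')\le e^{2\epsilon}\pi_A(w)+\beta. \tag{4}$$

### A.3 Bets

Let $K\subseteq\Omega$ be the set of targets consistent with the responses so far. A class is *live* if it meets $K$. A *bet* is a linear inequality that holds throughout $K\cap h$ for at least a quarter of the live classes $h$.

If we query a bet and it fails, those classes die. Each operation below uses $O(1)$ bets and is restarted if one fails. There are only $O(d\ln n)$ restarts in total, so it suffices to count completed operations.

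Call a function $f\ge0$ *steady* if
$$f(w')\le e^{5\epsilon}f(w)+4m^2\beta$$
whenever $w,w'\in K$ share a class and $f(w)\le1$. By (4), sums of shares are steady when the basis is good throughout $K$.

**Lemma 7.** *Let $g_1,\dots,g_k$, with $k\le m$, be nonnegative on $K$. Suppose they are linear forms divided by a common linear form that is positive on $K$, and that their partial sums $f_i$ are steady. Let $\eta/(128m^2)\le\theta\le1$. Then either one bet implies $f_k\le\theta$, or two bets imply $g_i\ge\theta/(4k)$ for a specified $i$.*

*Proof.* Put $\rho=\theta/(8k)$. By steadiness, $\min(f_i,\theta)$ varies by at most $\rho$ on each $K\cap h$. Choose a representative in $K$ of each live class.

Divide $(0,\theta)$ into $2k$ open intervals of length $4\rho$. One of them, with center $z$, contains none of the values $f_i$ for at least half of the representatives. For each of these representatives, record the first $i$ with $f_i>z$, or $k+1$ if there is none. Let $i$ be a median of the recorded values.

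Then $f_{i-1}\le z-\rho$ is a bet, where $f_0=0$. If $i=k+1$, this is the first alternative. Otherwise $f_i\ge z+\rho$ is also a bet, and the two bets give the second alternative. ∎

Suppose two indices $i,j$ with known labels have shares greater than $\beta$ throughout $K$. They then belong to $\Gamma$ for every live class. Two bets around the median value confine $\ln|y_i/y_j|$ to an interval of length $2\epsilon$. We call this *linking* $i$ and $j$.

Now suppose the labels in $[t]$ are known and $B$ is good for $[t]$ throughout $K$. Suppose also that $B$ is partitioned into *clusters*, within which each ratio $|y_b/y_{b'}|$ varies on $K$ by a factor of at most 2. An index $s>t$ is *pinned* to a cluster $C$ if its relation has $\pi_{B\setminus C}\le\eta$ throughout $K$.

**Lemma 8.** *Given a weighted set $U$ of indices greater than $t$, one operation either links two different clusters or pins at least a $1/d$ fraction of the weight of $U$.*

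*Proof.* For each $s\in U$, apply Lemma 7 to the shares of $B$ with $\theta=1/2$. These shares sum to 1, so we obtain two bets implying $\pi_b\ge1/(8d)$ for some $b$. If the two bets are incompatible on $K$, query them and restart. Otherwise hold them in reserve.

Let $b(s)$ have the largest term in the cluster of $b$ at some fixed point of $K$. Throughout $K$, its term is at least half of every term in that cluster. The reserved bets therefore imply $\pi_{b(s)}\ge1/(16d)$.

Choose $b^*$ so that $G=\{s:b(s)=b^*\}$ has at least a $1/d$ fraction of the weight. Let $C$ be its cluster. For $s\in G$, put $g_s=\pi_{B\setminus C}/\pi_{b^*}$, using the relation for $x_s$. These functions have the common denominator $|y_{b^*}|$.

If $g_s(w)\le1$, then $\pi_{b^*}(w)\ge1/(3d)$, so $b^*\in\Gamma$. By (4),
$$g_s(w')\le e^{4\epsilon}g_s(w)+4d\beta.$$
Thus the partial sums are steady, and Lemma 7 applies with $\theta=\eta$.

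In its first alternative, querying the bet pins all of $G$. In the second, we obtain bets implying $g_s\ge\eta/(4m)$ for a specified $s$. Query them together with the reserved bets for $s$. Afterwards
$$\pi_{b^*}\ge\frac1{16d}\quad\text{and}\quad\pi_{B\setminus C}\ge\frac\eta{64dm}.$$
Apply Lemma 7 to the shares outside $C$ with $\theta=\eta/(128dm)$, and query its bets. This finds $b\notin C$ with $\pi_b>\beta$ throughout $K$. Link $b$ and $b^*$. ∎

### A.4 The Strategy

We maintain a graph containing all links made so far. Along each edge, $\ln|y_i/y_j|$ varies on $K$ by at most $1/(2m)$. Ratios within a component therefore vary by a factor of at most $e^{1/2}<2$.

The first $d$ indices are *settled* by querying their labels. A later index $s$ is settled once its label is known and we have recorded its relation in a basis $B_s\subseteq[s-1]$ with these two properties throughout $K$:

1. The indices outside one component have total share at most $2\eta$.
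2. Either $\|x_s\|_{B_s}\le M|y_s|$, where $M=8d^3$, or $B_s$ is good for $[s-1]$.

**Lemma 9.** *If all of $[t]$ is settled, then a best basis $B$ of $[t]$ at any $w^\circ\in K$ is good throughout $K$.*

*Proof.* Fix $w\in K$ and write $|c|=\sum|c_iy_i|$. Call $c\in\mathbb R^t$ a dependency if $\sum c_ix_i=0$.

If $s$ is the last nonzero index of a dependency $c$, cancel it using a multiple of the recorded relation for $s$. By property 2, that multiple has size at most $(M+1)|c|$. Repeating this writes $c$ as a sum of multiples of recorded relations, of total size at most $(M+2)^m|c|$.

Fix a component $C$. Add up those multiples whose component in property 1 is not $C$. The result is a dependency of the form $c|_{[t]\setminus C}+z$, where
$$|z|\le2\eta(M+2)^m|c|\le\frac{|c|}{100d}.$$

Let $N=\max_{i\le t}\|x_i\|_B/|y_i|$. For $i\notin B$, take $c$ to be the relation for $x_i$ in $B$, and let $C$ be the component of $i$. The terms outside $C$ are supported on $B$, so their sum is
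$$\Big\|\sum_jz_jx_j\Big\|_B\le N|z|\le\frac{N(N+1)}{100d}|y_i|.$$
Each basis term inside $C$ is at most $e^{1/2}|y_i|$, because it is at most $|y_i|$ at $w^\circ$. Therefore
$$N\le e^{1/2}d+\frac{N(N+1)}{100d}.$$

This excludes $2d\le N\le3d$ on $K$. At $w^\circ$ we have $N\le d$. Along the segment from $w^\circ$ to $w$, the function $N$ is continuous, and all but finitely many points lie in $K$. Hence $N<2d$ at $w$. ∎

*Proof of Theorem 3.* Settle $I_0$. For $j=1,\dots,J$, perform the following two steps.

**Insertion.** Take the unsettled indices $s\in I_j$ in order. Query the label of $x_s$, and obtain a good basis $B$ for $[s-1]$ from Lemma 9. Using the components as clusters, repeat Lemma 8 with $U=\{s\}$ until $s$ is pinned to a cluster $C$.

Next apply Lemma 7 to $\pi_s$ alone, with $\theta=\eta$, and query its bets. If $\pi_s\le\eta$, then $s$ is settled. Otherwise $\pi_s\ge\eta/4$. An element of $C$ with the largest term at some point of $K$ has share at least $(1-\eta)/(2d)$ throughout $K$. Link $s$ to it. This settles $s$.

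**Filtering.** Obtain a good basis $B$ for $I_0\cup\dots\cup I_j$. Start with singleton clusters, and merge them only by links made during this step. Apply Lemma 8 to the unsettled indices not yet pinned in this step, until their stage $j$ weight is at most $d$.

For a pinned index $s$, each share in its cluster varies on $K$ by a factor of at most $e^{3d\epsilon}$. Thus $y_s/\|x_s\|_B$ varies by at most $4d\epsilon$. Evaluate it at one point of $K$.

- If its absolute value is at least $1/(6d^3)$, then its sign is constant and its absolute value is at least $1/M$ throughout $K$. Add an edge from $s$ to any index with a nonzero term in its cluster. The logarithmic ratio on this edge varies by at most $35d^4\epsilon\le1/(2m)$. This settles $s$ without a query.
- Otherwise its absolute value is less than $1/(4d^3)$ throughout $K$, so $s$ is hard at stage $j$.

**Cost.** Let $W_j$ be the unsettled weight after stage $j$. Then $W_0\le d$ and $W_j\le d+h_j(w)$.

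Stage $j+1$ makes at most $4W_j$ insertions. Its filtering step makes at most $d-1$ links. It also makes at most $4W_j$ pinning operations, since each pins weight at least 1.

Every link made by Lemma 8 during an insertion merges two components of settled indices. Such components are created only by $I_0$ and by insertions. The total number of completed operations is therefore
$$O\Big(dJ+\sum_jh_j(w)\Big)=O(d\ln n)$$
by Lemma 5. Each costs $O(1)$ queries, and restarts cost $O(d\ln n)$ in total. After stage $J$, every point of $X$ is labeled. ∎
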